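\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\br}{\mathsf{b}}

\begin{document}

\title{Positivity of cumulant relations and the rigidity\\ of the Belinschi--Nica semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relations among free, Boolean and monotone cumulants, the three additive convolutions and the Boolean Bercovici--Pata bijection are sums over non-crossing partitions whose weights depend only on the nesting forest. Equivalently, they are series in the two half-shuffle products. We determine all formulas of this kind that preserve positivity of multivariate laws. It is enough to test one input, made of two Pauli matrices, and the weights that pass the test are the moments of operators along Dyck paths.

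For weights that are multiplicative over trees we obtain four classification results. The positive associative convolutions with unit $\delta_0$ form a two-parameter family. The generators of positive semigroups, which are infinitesimal Boolean cumulants, are given by a L\'evy--Khintchine formula. Up to Boolean powers and a change of time, the Belinschi--Nica semigroup is the only continuous semigroup that preserves bounded laws, and the same uniqueness holds for compactly supported probability measures on the line. Finally, among cumulants with exponentially bounded weights, only the Boolean cumulants and the rescaled free cumulants admit convolution powers of all orders $t\ge1$ for all positive multivariate laws.
\end{abstract}

\tableofcontents

\section{Introduction}

Free, Boolean and monotone probability each have their own cumulants \cite{Spe,SW,HS}. The three moment-cumulant formulas have a common shape. One sums over non-crossing partitions $\pi$, and the coefficient of $\pi$ depends only on the forest $\tau(\pi)$ that records how its blocks are nested. The same is true of the relations between the three families \cite{AHLV,CEPP}. Ebrahimi-Fard and Patras explained such formulas as identities in a shuffle algebra \cite{EP1,EP2,EP3}. Celestino, Ebrahimi-Fard and Perales \cite{CEP} extended this calculus to infinitesimal laws. They used it to construct, algebraically, an infinitesimal version of the semigroup
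$$
\bb_t(\mu)=\big(\mu^{\boxplus(1+t)}\big)^{\uplus\frac1{1+t}}
$$
of Belinschi and Nica \cite{BN2,BN3}, whose value at $t=1$ is the Boolean Bercovici--Pata bijection \cite{BN1}.

The shuffle calculus produces infinite-dimensional families of cumulants, associative convolutions and semigroups. It does not say which of them belong to probability theory, that is, which of them preserve positivity. Positivity has been proved for particular families by building Hilbert space models. Very general families of this kind are the tree convolutions of Jekel and Liu \cite{JL} and the digraph limits of Jekel, Oussi and Wysocza\'nski \cite{JOW}. The group of all transitions between non-crossing cumulants was studied algebraically in \cite{CENPW}. We know of no earlier necessary and sufficient condition for such a formula to preserve positivity. In this paper we give one, and we show that positivity singles out the familiar examples.

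\smallskip

Let $\mu_1,\dots,\mu_d$ be laws in $k$ non-commuting variables, with Boolean cumulants $\beta_1,\dots,\beta_d$. Let $\NC_d(n)$ be the set of non-crossing partitions of $[n]$ in which each block $B$ has a colour $c(B)\in[d]$. For a word $w$ of length $n$ put $\beta_\pi(w)=\prod_{B\in\pi}\beta_{c(B)}(w_B)$. A \emph{forest weight} is a complex function $a$ on coloured plane rooted forests with $a(\emptyset)=1$. It defines a law by
\begin{equation}\label{Ta}
\TT_a(\mu_1,\dots,\mu_d)(w)=\sum_{\pi\in\NC_d(n)}a(\tau(\pi))\,\beta_\pi(w).
\end{equation}
These are exactly the formal series in the half-shuffle products of the $\beta_i$ with constant term one (Proposition \ref{prop:shuffle}). We call $a$ \emph{positive} if $\TT_a$ sends positive laws to a positive law for every $k$. We call it \emph{exponentially bounded} if $|a(F)|\le C^{|F|}$ for some $C$, where $|F|$ is the number of vertices.

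Write $[F]_i$ for the tree obtained by attaching the forest $F$ to a new root of colour $i$, and put $\bullet_i=[\emptyset]_i$. Colours are omitted when $d=1$. The \emph{Dyck word} of a forest in operators $V_1,\dots,V_d$ is defined by
$$
\emptyset(V)=1,\qquad (FG)(V)=F(V)G(V),\qquad [F]_i(V)=V_i^*F(V)V_i .
$$
Let $\lambda$ be the joint law of the Pauli matrices
$$
x_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad x_2=\begin{pmatrix}0&-\ii\\ \ii&0\end{pmatrix}
$$
in the state given by the upper left entry. Let $\lambda_i$ be the law of the $2d$-tuple whose $i$-th pair is $(x_1,x_2)$ and whose other entries vanish.

\begin{theorem}\label{ThmA}
For a forest weight $a$ the following are equivalent.
\begin{enumerate}
\item The weight $a$ is positive.
\item The single law $\TT_a(\lambda_1,\dots,\lambda_d)$ is positive.
\item There are operators $V_1,\dots,V_d$ on an inner product space, and a unit vector $\xi$, such that $a(F)=\langle F(V)\xi,\xi\rangle$ for every forest $F$.
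\end{enumerate}
For positive $a$, the map $\TT_a$ preserves bounded laws if and only if $a$ is exponentially bounded, and this holds if and only if the $V_i$ can be chosen bounded.
\end{theorem}

Theorem \ref{thm:general} gives a version for arbitrary weights on non-crossing partitions. The remaining theorems concern \emph{tree weights}, that is, forest weights with $a(FG)=a(F)a(G)$. All the formulas mentioned in the first paragraph are of this type. We identify a tree weight with its restriction to trees, which is arbitrary. In Theorem \ref{thm:kernel} we describe by positive kernels the positive, exponentially bounded tree weights that ignore the planar order.

For $s,t\ge0$ let $a^{s,t}$ be the two-colour tree weight given by a product over edges. An edge contributes $s$ if parent and child have colours $(1,2)$, it contributes $t$ if they have colours $(2,1)$, and it contributes $0$ if they have the same colour.

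\begin{theorem}\label{ThmB}
Let $a$ be a tree weight in two colours. Then $\TT_a$ is an associative operation with unit $\delta_0$ on the positive laws in $k$ variables, for every $k$, if and only if $a=a^{s,t}$ for some $s,t\ge0$.
\end{theorem}

The parameters $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ give Boolean, monotone, anti-monotone and free convolution. The diagonal gives the deformed free convolutions of \cite{BW}, and related two-parameter constructions appear in \cite{LS,Has}. What is new here is that the list is complete.

\smallskip

A \emph{flow} is a pointwise continuous family $(a_t)_{t\ge0}$ of one-colour tree weights with $\TT_{a_0}=\mathrm{id}$ and $\TT_{a_s}\TT_{a_t}=\TT_{a_{s+t}}$. It is determined by its generator $g=\dot a_0$, which can be any function on trees. Generators are naturally described by infinitesimal laws. We call an infinitesimal law $(\mu,\mu')$ \emph{positive} if $\mu$ is positive, $\mu'$ is Hermitian, and $\mu'(p^*p)\ge0$ whenever $\mu(p^*p)=0$. For a tree $\tau$ with at least two vertices, define the word $\tau^\circ$ by $\tau(V)=V^{*2}\tau^\circ(V)V^2$.

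\begin{theorem}\label{ThmC}
For a flow $(a_t)$ with generator $g$ the following are equivalent.
\begin{enumerate}
\item Every $a_t$ is positive.
\item For every positive law $\mu$, in any number of variables, the infinitesimal law $(\mu,\mu')$ with infinitesimal Boolean cumulants
$\beta'(w)=\sum_{\pi\in\NC_{irr}(n)}g(\tau(\pi))\beta_\pi(w)$
is positive.
\item The number $g(\bullet)$ is real, and there are an operator $V$ and a vector $\zeta$ such that $g(\tau)=\langle\tau^\circ(V)\zeta,\zeta\rangle$ whenever $|\tau|\ge2$.
\end{enumerate}
\end{theorem}

So there are many positive flows. Our main result is that essentially only one of them keeps bounded variables bounded.

\begin{theorem}\label{ThmD}
Let $(a_t)$ be a flow with generator $g$. Put $\alpha=g(\bullet)$ and $\gamma=g([\bullet])$, and consider the identity
\begin{equation}\label{BNform}
\TT_{a_t}(\mu)=\bb_{s(t)}(\mu)^{\uplus e^{\alpha t}},\qquad s(t)=\gamma\int_0^te^{\alpha r}dr,\qquad t\ge0 .
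\end{equation}
\begin{enumerate}
\item If every $a_t$ is positive and $\TT_{a_{t_0}}$ preserves bounded multivariate laws for one $t_0>0$, then \eqref{BNform} holds for all laws $\mu$.
\item If every $\TT_{a_t}$ maps the set of compactly supported probability measures on $\rr$ into itself, then \eqref{BNform} holds for all laws $\mu$ in one variable.
\end{enumerate}
In both cases $\alpha\in\rr$ and $\gamma\ge0$. If the flow also preserves means, the right-hand side of \eqref{BNform} is $\bb_{\gamma t}(\mu)$.
\end{theorem}

Positivity in one variable is strictly weaker than positivity of the weight, so part 2 needs a separate, analytic proof. We do not classify the individual weights that preserve positivity in one variable only.

Nica and Speicher \cite{NS} showed that free convolution powers exist for all real $t\ge1$. Our last theorem is a converse.

\begin{theorem}\label{ThmE}
Let $a$ be an exponentially bounded one-colour tree weight with $a(\bullet)=1$. Define the cumulants $\kappa$ of a law $\mu$ by $\mu(w)=\sum_{\pi\in\NC(n)}a(\tau(\pi))\kappa_\pi(w)$, and let $\mu^{(t)}$ be the law with cumulants $t\kappa$. The following are equivalent.
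\begin{enumerate}
\item The law $\mu^{(t)}$ is positive for all $t\ge1$ and all positive laws $\mu$, in any number of variables.
\item The law $\lambda^{(t)}$ is positive for values $t>1$ arbitrarily close to $1$.
\item There is $\gamma\ge0$ with $a(\tau)=\gamma^{|\tau|-1}$ for all trees $\tau$.
\end{enumerate}
\end{theorem}

Here $\gamma=0$ gives the Boolean cumulants. For $\gamma>0$, the functionals $\gamma\kappa$ are the free cumulants of $\mu^{\uplus\gamma}$.

\smallskip

Several tools are borrowed. Our Fock space model adds a tensor factor to that of Glockner, Sch\"urmann and Speicher \cite{GSS}. Describing positive weights on partitions by a GNS construction is in the spirit of Gu\c t\u a and Maassen \cite{GM}, who treated pair partitions. The use of one test input follows the pattern of Choi's theorem \cite{Choi}. The induction behind Theorem \ref{ThmB} is Lazard's method for formal group laws \cite{Laz}.

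Section \ref{sec:prelim} fixes notation and describes the composition of tree weights. Theorem \ref{ThmA} is proved in Section \ref{sec:pos} and Theorem \ref{ThmB} in Section \ref{sec:assoc}. Section \ref{sec:inf} contains the proof of Theorem \ref{ThmC} and a positive version of the infinitesimal Bercovici--Pata bijection. Theorems \ref{ThmD} and \ref{ThmE} are proved in Section \ref{sec:rigid}. Two combinatorial verifications are left to the Appendix.

\section{Preliminaries}\label{sec:prelim}

An \emph{operator} is a linear map of a complex inner product space into itself that has an adjoint on that space. It need not be bounded. Inner products are linear on the left. Limits of laws and of weights are pointwise.

\subsection{Laws and Boolean cumulants}

A \emph{law} is a linear functional $\mu$ on $\cc\langle z_1,\dots,z_k\rangle$ with $\mu(1)=1$, where $z_j^*=z_j$. It is \emph{positive} if $\mu(p^*p)\ge0$ for all $p$. It is \emph{bounded} if it is positive and $|\mu(w)|\le C^{|w|}$ for all words $w$. By the GNS construction, positive laws are the joint distributions of symmetric operators in a vector state, and bounded laws are those of bounded ones.

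The Boolean cumulants $\beta=\beta_\mu$ are defined by $\mu(w)=\sum_\pi\beta_\pi(w)$, with $\pi$ running over interval partitions. The laws $\mu\uplus\nu$, $\mu^{\uplus t}$ and $\delta_0$ have Boolean cumulants $\beta_\mu+\beta_\nu$, $t\beta_\mu$ and $0$.

An \emph{infinitesimal law} is a pair $(\mu,\mu')$ made of a law and a linear functional with $\mu'(1)=0$. As in \cite{CEP} we write it as $\tilde\mu=\mu+\hbar\mu'$ with $\hbar^2=0$. Its Boolean cumulants are $\beta+\hbar\beta'$, and formula \eqref{Ta} extends $\TT_a$ to a map $\tilde\TT_a$ on infinitesimal laws.

\subsection{Shuffle series and substitution}

Regard $\beta_1,\dots,\beta_d$ as infinitesimal characters of the double tensor Hopf algebra of \cite{EP1}, which is recalled in Appendix \ref{app:shuffle}. For a forest $F$ put
$$
\beta^F(w_1|\cdots|w_m)=\sum_{\tau(\pi_1)\cdots\tau(\pi_m)=F}\beta_{\pi_1}(w_1)\cdots\beta_{\pi_m}(w_m).
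$$
Then \eqref{Ta} is the value of $\sum_Fa(F)\beta^F$ on $w$. The next statement explains the scope of our results and is not used in their proofs.

\begin{proposition}\label{prop:shuffle}
Every iterated half-shuffle product of $n\ge1$ of the $\beta_i$ is a linear combination of the $\beta^F$ with $|F|=n$, and conversely. The coefficients do not depend on the $\beta_i$.
\end{proposition}

Let $a$ be a tree weight. Splitting a partition into its irreducible components shows that the Boolean cumulants of $\TT_a(\mu_1,\dots,\mu_d)$ are given by the sum \eqref{Ta} restricted to irreducible partitions. Such maps compose by a plane version of the substitution law for B-series \cite{CEM}; compare also \cite{CENPW}.

\begin{lemma}\label{lem:subst}
For tree weights $a,b_1,\dots,b_d$ we have $\TT_a(\TT_{b_1},\dots,\TT_{b_d})=\TT_{a\circ(b_1,\dots,b_d)}$, where
\begin{equation}\label{subst}
a\circ(b_1,\dots,b_d)(\tau)=\sum_{\mathcal S,c}a(\tau/\mathcal S,c)\prod_{\sigma\in\mathcal S}b_{c(\sigma)}(\sigma).
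\end{equation}
Here $\mathcal S$ runs over the partitions of $\tau$ into connected subtrees and $c$ over the maps $\mathcal S\to[d]$. The tree $(\tau/\mathcal S,c)$ is obtained by contracting each $\sigma\in\mathcal S$ to a vertex of colour $c(\sigma)$.
\end{lemma}

Both statements are proved in the Appendix. By \eqref{test} below, a weight is determined by its action on positive laws, so $\circ$ is associative. Positivity is clearly stable under substitution and under limits.

In one colour the unit $\iota$ equals $1$ on $\bullet$ and $0$ on the other trees. By triangularity, every $a$ with $a(\bullet)\ne0$ has an inverse $a^{-1}$. The weights $u_{m,s}(\tau)=ms^{|\tau|-1}$ satisfy
\begin{equation}\label{affine}
u_{m,s}\circ u_{m',s'}=u_{mm',\,sm'+s'},
\end{equation}
because each edge is either contracted or not. Boolean cumulants are obtained from free cumulants by the weight $u_{1,1}$ \cite{BN1,AHLV}. Hence $\mu\mapsto\mu^{\boxplus t}$ has weight $u_{1,1}\circ u_{t,0}\circ u_{1,-1}=u_{t,t-1}$, and
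\begin{equation}\label{ums}
\TT_{u_{m,s}}(\mu)=\bb_s(\mu)^{\uplus m}.
\end{equation}

\begin{lemma}\label{lem:flow}
Every flow is differentiable and satisfies $\dot a_t=g\circ a_t$. Every function $g$ on trees generates exactly one flow. If $b_h=\iota+hg+o(h)$, then $b_{t/N}^{\circ N}\to a_t$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Restrict to trees with at most $n$ vertices, and let $M(b)$ be the linear map $a\mapsto a\circ b$. It is polynomial in $b$, with $M(b\circ b')=M(b')M(b)$ and $M(b)\iota=b$. For a flow, $M(a_t)$ is a continuous matrix semigroup. So it equals $e^{tL}$, where $L$ is the derivative of $M$ at $\iota$ in the direction $g$. For arbitrary $g$ we have $M(b_{t/N})^N\to e^{tL}$. Thus $b_{t/N}^{\circ N}$ tends to $a_t:=e^{tL}\iota$, and $M(a_t)=e^{tL}$. Differentiating $a_{h+t}=a_h\circ a_t$ in $h$ gives the equation.
\end{proof}

\section{Positive cumulant relations}\label{sec:pos}

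\subsection{A universal Fock space model}

\begin{notation}
Let $\mathcal W$ be the free unital $*$-algebra on generators $\sv_i$, $\mathsf u_i=\mathsf u_i^*$ and $\mathsf s_i=\mathsf s_i^*$, for $i\in[d]$. To $\pi\in\NC_d(n)$ attach the following word $\sw_\pi$ of length $n$. A point in a block of colour $i$ receives the letter $\mathsf s_i$ if the block is a singleton. Otherwise it receives $\sv_i^*$, $\sv_i$ or $\mathsf u_i$ according as it is the minimum, the maximum or another point of the block. Matching brackets recovers $\pi$ from $\sw_\pi$.
\end{notation}

Let $\mu_i$ be a positive law, realised by symmetric operators $x_{i1},\dots,x_{ik}$ on $\cc\xi_i\oplus K_i$ with state vector $\xi_i$. Write $x_{ij}\xi_i=m_{ij}\xi_i+\eta_{ij}$ with $\eta_{ij}\in K_i$, and let $y_{ij}$ be the compression of $x_{ij}$ to $K_i$. Expanding a product in this block decomposition gives
\begin{equation}\label{boolop}
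\beta_i(z_j)=m_{ij},\qquad \beta_i(z_{j_1}\cdots z_{j_n})=\langle y_{ij_2}\cdots y_{ij_{n-1}}\eta_{ij_n},\eta_{ij_1}\rangle\quad(n\ge2).
\end{equation}
Consider the algebraic full Fock space over $\bigoplus_iK_i$, with vacuum state $\omega$ and left creation operators $\ell(\eta)$. Extend $y_{ij}$ by zero to the other summands. Let $\Lambda(y)$ act by $y$ on the first tensor factor and by zero on the vacuum. Define the self-adjoint elements
$$
X_j=\sum_{i=1}^d\Big(\sv_i\otimes\ell(\eta_{ij})+\sv_i^*\otimes\ell(\eta_{ij})^*+\mathsf u_i\otimes\Lambda(y_{ij})+m_{ij}\,\mathsf s_i\otimes1\Big).
$$

\begin{lemma}\label{lem:fock}
For every word $w$ of length $n$ we have $(\mathrm{id}\otimes\omega)(w(X))=\sum_{\pi\in\NC_d(n)}\beta_\pi(w)\,\sw_\pi$.
\end{lemma}

\begin{proof}
Expand $w(X)$ and apply each term to the vacuum, reading from right to left. A term contributes only if each created tensor factor is later annihilated, and no $\ell^*$ or $\Lambda$ acts on the vacuum. Put into one block the positions at which a given factor is created, modified and annihilated, and make the remaining positions singletons. Only the most recently created surviving factor can be acted upon. So the partition is non-crossing, and every non-crossing partition arises exactly once. Since the $K_i$ are orthogonal, the index $i$ must be constant on each block. By \eqref{boolop} the scalar produced is $\beta_\pi(w)$, while the product of the factors in $\mathcal W$ is $\sw_\pi$.
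\end{proof}

\subsection{The positivity criterion}

Formula \eqref{Ta} makes sense with an arbitrary coefficient $a(\pi)$, equal to $1$ on the empty partition, in place of $a(\tau(\pi))$. We treat this case first. Put $x_3=\mathrm{diag}(0,1)$ and $x_4=\mathrm{diag}(1,0)$. Define laws $\hat\lambda_i$ in $4d$ variables like the $\lambda_i$, using $(x_1,\dots,x_4)$ instead of $(x_1,x_2)$.

\begin{theorem}\label{thm:general}
For an arbitrary weight $a$ on coloured non-crossing partitions the following are equivalent.
\begin{enumerate}
\item The map $\TT_a$ preserves positivity in any number of variables.
\item The law $\nu=\TT_a(\hat\lambda_1,\dots,\hat\lambda_d)$ is positive.
\item There are a $*$-representation of $\mathcal W$ and a unit vector $\xi$ with $a(\pi)=\langle\sw_\pi\xi,\xi\rangle$ for all $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi$ be any linear functional on $\mathcal W$ with $\phi(\sw_\pi)=a(\pi)$. Lemma \ref{lem:fock} gives
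\begin{equation}\label{slice}
\TT_a(\mu_1,\dots,\mu_d)(p)=(\phi\otimes\omega)(p(X)).
\end{equation}
Under condition 3 we may take for $\phi$ a vector state. Then $\phi\otimes\omega$ is a vector state, which proves 1. Clearly 1 implies 2.

For the test laws, denote the variables by $z_{i,r}$ with $i\in[d]$ and $r\in[4]$. Each $K_i$ is spanned by a unit vector $\eta_i$. With $\ell_i=\ell(\eta_i)$ and $q_i=(z_{i,1}-\ii z_{i,2})/2$ we find
$$
q_i(X)=\sv_i\otimes\ell_i,\qquad X_{i,3}=\mathsf u_i\otimes\ell_i\ell_i^*,\qquad X_{i,4}=\mathsf s_i\otimes1 .
$$
Let $\psi$ be the $*$-homomorphism that sends $\sv_i,\mathsf u_i,\mathsf s_i$ to $q_i,z_{i,3},z_{i,4}$. Then $\psi(\sw_\pi)(X)$ is the tensor product of $\sw_\pi$ with an operator that fixes the vacuum. So \eqref{slice} gives, without any positivity assumption,
\begin{equation}\label{test}
\nu(\psi(\sw_\pi))=a(\pi).
\end{equation}
If $\nu$ is positive, the GNS representation of $\nu\circ\psi$ satisfies 3.
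\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmA}]
Assume 3. Represent $\sv_i,\mathsf u_i,\mathsf s_i$ by $V_i$, $1$, $V_i^*V_i$. Then $\sw_\pi$ acts as the Dyck word of $\tau(\pi)$, and Theorem \ref{thm:general} gives 1. Clearly 1 implies 2.

Assume 2. The $q_i$ involve only the Pauli variables, so $\nu$ is positive on the $*$-algebra they generate. Let $V_i$ be the image of $q_i$ in the GNS representation of this algebra. Every forest $F$ is the nesting forest of a pair partition $\pi$, and then $\sw_\pi=F(\sv)$. Now \eqref{test} gives 3.

If $\TT_a$ preserves bounded laws, these $V_i$ are bounded. If the $V_i$ are bounded, $a$ is exponentially bounded. Finally, a positive exponentially bounded weight preserves bounded laws, by \eqref{boolop} and the estimate $|\NC_d(n)|\le(4d)^n$.
\end{proof}

We call the operators just constructed the \emph{canonical model} of $a$. In this model $\xi$ is cyclic. Moreover, a word in the $V_i,V_i^*$ that is not a Dyck word has expectation zero, since this is so for the $\ell_i$.

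\begin{remark}
One variable is not enough in Theorem \ref{ThmA}. Modify $\iota$ by giving the values $1$ and $-1$ to the trees $[\bullet[\bullet]]$ and $[[\bullet]\bullet]$. By reflection of partitions, this weight acts as the identity on laws in one variable. It is not positive, since $\|V^2\xi\|^2=a([\bullet])=0$ would force it to vanish on all trees other than $\bullet$.
\end{remark}

\begin{lemma}\label{lem:tree}
Given operators $V_i$ and vectors $\zeta_i$ in an inner product space $D$, the tree weight $a([F]_i)=\langle F(V)\zeta_i,\zeta_i\rangle$ is positive.
\end{lemma}

\begin{proof}
On $\cc\xi\oplus D\oplus D\oplus\cdots$ let $\hat V_i$ send $\xi$ to $\zeta_i$ in the first copy of $D$, and each copy to the next one by $V_i$. Then $F(\hat V)$ acts as $F(V)$ on each copy, so $[F]_i(\hat V)\xi=a([F]_i)\xi$. Hence $\langle F(\hat V)\xi,\xi\rangle=a(F)$ for all forests.
\end{proof}

\subsection{Weights that ignore the planar order}

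Call a tree weight \emph{symmetric} if it is unchanged when the children of a vertex are permuted. Let $Y$ be a compact metric space, let $\varpi_1,\dots,\varpi_d$ be finite positive measures on $Y$, and let $\mathcal K_1,\dots,\mathcal K_d$ be positive linear maps on $C(Y)$. Define functions $h_F\in C(Y)$ and a tree weight by
\begin{equation}\label{kernel}
h_\emptyset=1,\qquad h_{FG}=h_Fh_G,\qquad h_{[F]_i}=\mathcal K_ih_F,\qquad a([F]_i)=\int h_F\,d\varpi_i .
\end{equation}
Recall also the orthogonal convolution \cite{Len}, which is the shuffle adjoint action of \cite{EP3}:
$$
\beta_{\mu\vdash\nu}(w)=\sum_{1,n\in S\subseteq[n]}\beta_\mu(w_S)\prod_J\nu(w_J).
$$
Here $J$ runs over the maximal intervals of $[n]\setminus S$.

\begin{theorem}\label{thm:kernel}
A symmetric tree weight is positive and exponentially bounded if and only if it has the form \eqref{kernel}. In that case, for every $n$, the map $\TT_a$ agrees on moments of order at most $n$ with a finite composition of Boolean convolutions, non-negative Boolean powers and orthogonal convolutions.
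\end{theorem}

Jekel and Liu obtained models and decompositions of this kind for their tree convolutions \cite[Sections 6.3 and 9]{JL}. The theorem shows that such a structure is forced by positivity.

\begin{proof}
Given \eqref{kernel}, write $\mathcal K_i(y,dy')$ for the measures representing $\mathcal K_i$. Take the direct sum, over all non-empty sequences $(i_1,\dots,i_n)$, of the spaces
$$
L^2\big(Y^n,\ \varpi_{i_1}(dy_1)\mathcal K_{i_2}(y_1,dy_2)\cdots\mathcal K_{i_n}(y_{n-1},dy_n)\big).
$$
Let $V_i$ append $i$ to the sequence and regard a function of $n$ variables as a function of $n+1$ variables. If $M_h$ is multiplication by $h$ in the last variable, then $V_i^*M_hV_i=M_{\mathcal K_ih}$. So $V_i$ is bounded and $F(V)=M_{h_F}$. Apply Lemma \ref{lem:tree} with $\zeta_i=1\in L^2(\varpi_i)$.

Conversely, take the canonical model, which is bounded. Let $F$ and $G$ differ only in their planar order, and let $p,p'$ be words in the $\sv_i,\sv_i^*$. Each of $pF(\sv)p'$ and $pG(\sv)p'$ is a Dyck word exactly when $pp'$ is one, and then their forests differ only in planar order. So the two words have the same expectation, and cyclicity gives $F(V)=G(V)$. It follows that the operators $F(V)$ commute and are self-adjoint. They generate a separable commutative $C^*$-algebra $C(Y)$, which is invariant under the positive maps $\mathcal K_i=V_i^*(\cdot)V_i$. Take for $\varpi_i$ the functional $\langle\,\cdot\,V_i\xi,V_i\xi\rangle$.

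For the last claim we show, by induction on $n$, that every weight \eqref{kernel} agrees on trees with at most $n$ vertices with the weight of a finite composition. For $n=0$ there is nothing to prove. By Carath\'eodory's theorem, we can replace $\varpi_i$ by a finite sum $\sum_jc_{ij}\delta_{y_{ij}}$ with $c_{ij}\ge0$ without changing $\int h_F\,d\varpi_i$ for $|F|<n$. The weight $F\mapsto h_F(y_{ij})$ again has the form \eqref{kernel}, so it agrees up to $n-1$ vertices with the weight $b_{ij}$ of a finite composition. The operation $\mu_i\vdash\TT_b(\mu_1,\dots,\mu_d)$ has weight $[F]_l\mapsto\delta_{il}b(F)$. Hence
$$
\biguplus_{i,j}\big(\mu_i\vdash\TT_{b_{ij}}(\mu_1,\dots,\mu_d)\big)^{\uplus c_{ij}}
$$
is the required composition.
\end{proof}

\begin{remark}
For $d=1$ and finite $Y$, formula \eqref{kernel} gives Butcher's elementary weights \cite{But} of a Runge--Kutta method with non-negative coefficients. The Boolean and free weights are those of the explicit and implicit Euler methods. The monotone weight $1/\tau!$ is that of the exact solution, with $\mathcal Kh(y)=\int_0^yh$ on $[0,1]$.

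There are also positive weights that are not symmetric. For $V=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ the matrices $V^*V$ and $V^{*2}V^2$ do not commute, so Lemma \ref{lem:tree} gives one for a suitable $\zeta$.
\end{remark}

\section{Associative convolutions}\label{sec:assoc}

For a two-colour tree weight $a$, write $a^{12}$ and $a^{23}$ for its copies on the colours $\{1,2\}$ and $\{2,3\}$, extended by zero to trees in three colours. Write $\iota^j$ for the indicator function of $\bullet_j$. By Lemma \ref{lem:subst} and \eqref{test}, associativity on positive laws is equivalent to
\begin{equation}\label{assoc}
a\circ(a^{12},\iota^3)=a\circ(\iota^1,a^{23}).
\end{equation}
Likewise, $\delta_0$ is a unit if and only if $a$ agrees with $\iota$ on monochromatic trees.

\begin{proof}[Proof of Theorem \ref{ThmB}]
For colours $i,j$ let $E_{ij}$ be $s$, $0$ or $t$ according as $i<j$, $i=j$ or $i>j$. The weight $a^{s,t}$ has the form \eqref{kernel}, with $Y=\{1,2\}$, $\varpi_j=\delta_j$ and $\mathcal K_jh(i)=E_{ij}h(j)$. So it is positive, and it has the unit property. On the left of \eqref{assoc}, only the term that contracts exactly the edges with both colours in $\{1,2\}$ can be non-zero. Its value is the product of the $E_{ij}$ over all edges, $i$ being the colour of the parent and $j$ that of the child. The right side gives the same product.

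Conversely, let $a$ be positive, associative and unital, and choose operators as in Theorem \ref{ThmA}. Put
$$
s=a([\bullet_2]_1)=\|V_2V_1\xi\|^2,\qquad t=a([\bullet_1]_2)=\|V_1V_2\xi\|^2 .
$$
Then $a$ and $a^{s,t}$ agree on monochromatic trees and on trees with at most two vertices. Suppose that they agree on trees with fewer than $n$ vertices, where $n\ge3$. Fix an uncoloured plane tree $\tau$ with $n$ vertices. For a set $A$ of vertices, let $\tau_A$ be the tree with $A$ coloured $1$ and the rest coloured $2$. Put $\Gamma(A)=a(\tau_A)-a^{s,t}(\tau_A)$.

Split the vertices into three non-empty sets $A,B,C$, coloured $1,2,3$. Evaluate \eqref{assoc} on this tree for $a$ and for $a^{s,t}$, and subtract. In \eqref{subst} the partition with one part contributes zero, because all three colours occur. The partition into singletons contributes $\Gamma(A\cup B)$ on the left and $\Gamma(A)$ on the right. All other terms involve only smaller trees and cancel. Hence
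$$
\Gamma(A\cup B)=\Gamma(A).
$$
Since $n\ge3$, any two non-empty proper subsets are linked by a chain of inclusions and reverse inclusions among such subsets. So $\Gamma$ is constant on them.

Let $A$ consist of the root and its last child. The Dyck word of $\tau_A$ ends in $V_1^2$, and $\|V_1^2\xi\|^2=a([\bullet_1]_1)=0$. Thus $a(\tau_A)=0=a^{s,t}(\tau_A)$. The constant is zero, which completes the induction.
\end{proof}

\section{Positive infinitesimal laws}\label{sec:inf}

\subsection{Generators of positive flows}

\begin{lemma}\label{lem:tangent}
An infinitesimal law $(\mu,\mu')$ is positive if and only if there are positive laws $\mu_h=\mu+h\mu'+o(h)$ as $h\downarrow0$. For the ``if'' part a sequence of values of $h$ is enough.
\end{lemma}

\begin{proof}
The ``if'' part is immediate. For the converse, fix a law $\nu$ with $\nu(p^*p)>0$ for all $p\ne0$, such as that of a free semicircular family. Put $\phi_h=\mu+h\mu'+h^{3/2}\nu$. Split the polynomials of degree at most $n$ into the null space of $\mu$ and a complement. For small $h$, the two diagonal blocks of the Gram matrix of $\phi_h$ are bounded below by $ch^{3/2}$ and by $c$, for some $c>0$. The off-diagonal block is $O(h)$. So this matrix is positive definite for small $h$.

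Choose $n(h)\to\infty$ so slowly that this holds for $n=n(h)$. Keep $\phi_h$ on words of length at most $2n(h)$. Replace it by $0$ on longer words of odd length and by $C_m\nu$ on words of length $2m>2n(h)$. If the $C_m$ are chosen successively large enough, all Gram matrices are positive definite. Dividing by $1+h^{3/2}$ gives $\mu_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmC}]
The functional $\mu'$ in condition 2 is the derivative of $\TT_{a_t}(\mu)$ at $t=0$. So 1 implies 2.

Assume 2 and take $\mu=\lambda$. Put $q=(z_1-\ii z_2)/2$. Differentiating \eqref{test} gives $\lambda'(\tau(q))=g(\tau)$ for all trees. In particular $g(\bullet)=\lambda'(q^*q)$ is real. The matrix $(x_1-\ii x_2)/2$ has square zero, so $pq^2$ lies in the null space of $\lambda$ for every $p$. Therefore $p\mapsto\lambda'(q^{*2}pq^2)$ is a positive functional. In its GNS representation, let $V$ be the image of $q$ and $\zeta$ the cyclic vector. This gives 3.

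Assume 3, with $V$ acting on $D$. On $\cc\xi\oplus D$ define $V_h$ by $V_h\xi=\sqrt h\,\zeta$ and $V_h|_D=V$. By Lemma \ref{lem:tree} the tree weight
$$
b_h([F])=e^{hg(\bullet)}\langle F(V_h)\xi,\xi\rangle
$$
is positive. We have $b_h(\bullet)=e^{hg(\bullet)}$, and for $|\tau|\ge2$,
$$
b_h(\tau)=he^{hg(\bullet)}\langle\tau^\circ(V_h)\zeta,\zeta\rangle=hg(\tau)+o(h).
$$
By Lemma \ref{lem:flow}, $a_t$ is a limit of compositions of positive weights. So it is positive.
\end{proof}

\subsection{The infinitesimal Bercovici--Pata bijection}

The maps $\tilde\bb_t$ of \cite{CEP} have weight $t^{|\tau|-1}$. This also makes sense for the Grassmann number $t=1-\hbar$, which is the value that matches limit theorems.

\begin{corollary}
If $a$ is a positive weight, then $\tilde\TT_a$ preserves positive infinitesimal laws. Moreover, $\tilde\bb_{1-\hbar}$ is a bijection from the positive infinitesimal laws onto the pairs $(\nu,\nu')$ for which there are positive laws $\mu_N$ with
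$$
\mu_N^{\boxplus N}=\nu+\frac1N\nu'+o\Big(\frac1N\Big)\quad\text{in moments.}
$$
\end{corollary}

\begin{proof}
Each moment of an output of $\TT_a$ is a polynomial in the input moments and the weights. So the first claim follows from Lemma \ref{lem:tangent}. By \eqref{affine} we have $\mu_N^{\boxplus N}=\bb_{1-1/N}(\rho_N)$ with $\rho_N=\mu_N^{\uplus N}$, and $\rho_N$ can be any positive law. The inverse of $\bb_{1-1/N}$ has weight $u_{1,1/N-1}$. Hence the displayed expansion holds if and only if $\rho_N=\rho+\rho'/N+o(1/N)$, where $\tilde\rho=\tilde\bb_{\hbar-1}(\tilde\nu)$. Apply Lemma \ref{lem:tangent} again.
\end{proof}

\section{Rigidity of the Belinschi--Nica semigroup}\label{sec:rigid}

Both parts of Theorem \ref{ThmD} are modelled on a classical fact: an infinitely divisible measure with compact support is a point mass.

\subsection{An additive invariant}

For $p\ge1$ and $n\ge0$, let $\br_{p,n}$ be the tree made of a path of $p$ vertices starting at the root, with $n$ leaves attached to the last one. Let $a$ be a positive one-colour tree weight with $a(\bullet)>0$. By Theorem \ref{ThmA},
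$$
a(\br_{p,n})=\langle(V^*V)^nV^p\xi,V^p\xi\rangle .
$$
By Stieltjes' theorem, for fixed $p$ these are the moments of a positive measure $\nu_p^a$ on $[0,\infty)$. Define
$$
R(a)=\sup_p\limsup_{n\to\infty}a(\br_{p,n})^{1/n}=\sup\ \bigcup_p\operatorname{supp}\nu_p^a\ \in[0,\infty].
$$
The first expression shows that $R(a)$ does not depend on the choice of the measures, and that it is finite if $a$ is exponentially bounded.

\begin{lemma}\label{lem:R}
If $a$ and $b$ are positive, with $a(\bullet)>0$ and $b(\bullet)>0$, then $R(a\circ b)=b(\bullet)R(a)+R(b)$.
\end{lemma}

\begin{proof}
Put $m=b(\bullet)$. A partition of $\br_{p,n}$ into subtrees cuts the path into pieces of sizes $p_1,\dots,p_r$ and detaches some number $j$ of the leaves. So
$$
(a\circ b)(\br_{p,n})=\sum_{p_1+\dots+p_r=p}\ \prod_{i<r}b(\br_{p_i,0})\sum_{j=0}^n\binom njm^ja(\br_{r,j})\,b(\br_{p_r,n-j}).
$$
The inner sum is $\iint(mx+y)^n\,\nu_r^a(dx)\nu_{p_r}^b(dy)$, and its coefficient is non-negative. This gives the inequality $\le$. Every pair $(r,p_r)$ occurs with the positive coefficient $m^{r-1}$, by taking $p_1=\dots=p_{r-1}=1$. This gives $\ge$.
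\end{proof}

\begin{proposition}\label{prop:rigid}
Let $(a_t)$ be a flow of positive weights with $R(a_{t_0})<\infty$ for some $t_0>0$. Then $\alpha\in\rr$, $\gamma\ge0$ and $a_t=u_{e^{\alpha t},s(t)}$, in the notation of Theorem \ref{ThmD}.
\end{proposition}

\begin{proof}
Choose $V$ and $\zeta$ as in Theorem \ref{ThmC}. Then $\alpha$ is real, $a_t(\bullet)=e^{\alpha t}$ and $\gamma=\|\zeta\|^2$. For $h=t_0/N$, Lemma \ref{lem:R} gives
$$
R(a_{t_0})=R(a_h)\sum_{j=0}^{N-1}e^{\alpha jh},
$$
so $R(a_h)=O(h)$. Since $\br_{2,0}=\br_{1,1}$, we have
$$
0\le a_h(\br_{1,2})\le R(a_h)^2a_h(\bullet),\qquad 0\le a_h(\br_{2,1})\le R(a_h)\,a_h(\br_{1,1})\le R(a_h)^2a_h(\bullet).
$$
Both values are $O(h^2)$. Hence $\|V^*\zeta\|^2=g(\br_{1,2})=0$ and $\|V\zeta\|^2=g(\br_{2,1})=0$. For $|\tau|\ge3$ the word $\tau^\circ$ is not empty, so $g(\tau)=0$. By \eqref{affine}, $u_{e^{\alpha t},s(t)}$ is a flow with the same generator.
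\end{proof}

Together with Theorem \ref{ThmA} and \eqref{ums}, this proves part 1 of Theorem \ref{ThmD}.

\subsection{Fractional convolution powers}

\begin{proof}[Proof of Theorem \ref{ThmE}]
The map $\mu\mapsto\mu^{(t)}$ has weight $p_t=a\circ(t\iota)\circ a^{-1}$. If $a=u_{1,\gamma}$, then $p_t=u_{t,\gamma(t-1)}$ by \eqref{affine}. For $t\ge1$ and $\gamma\ge0$ this has the form \eqref{kernel} with $Y$ a point. So 3 implies 1, and clearly 1 implies 2.

Assume 2. The set of $t\ge1$ for which $p_t$ is positive is closed and stable under products. By Theorem \ref{ThmA} it accumulates at $1$, so it is all of $[1,\infty)$. The weight $(t\iota)\circ a^{-1}\circ(t^{-1}\iota)$ is $\tau\mapsto t^{1-|\tau|}a^{-1}(\tau)$, which tends to $\iota$ as $t\to\infty$. Therefore
\begin{equation}\label{limit}
a=\lim_{t\to\infty}p_t\circ(t^{-1}\iota).
\end{equation}
Thus $a$ is positive, and $R(a)<\infty$ by the growth assumption. Lemma \ref{lem:R}, applied to $p_t\circ a=a\circ(t\iota)$, gives $R(p_t)+R(a)=tR(a)$. So $R(p_t)$ is finite. Proposition \ref{prop:rigid} now applies to the flow $r\mapsto p_{e^r}$, for which $\alpha=1$. It yields $p_t=u_{t,\gamma(t-1)}$ with $\gamma\ge0$, and \eqref{limit} gives $a=u_{1,\gamma}$.
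\end{proof}

\begin{remark}
The growth assumption cannot be dropped. Take any $g$ as in Theorem \ref{ThmC} with $g(\bullet)=1$. The equations $(g\circ a)(\tau)=|\tau|a(\tau)$ and $a(\bullet)=1$ determine a weight $a$ recursively. The flow $p_{e^r}$ then has generator $g$, so it is positive.
\end{remark}

\subsection{Probability measures on the line}

To a law in one variable attach the Laurent series $f(z)=-\sum_{n\ge1}\beta(z_1^n)z^{1-n}$. By \cite{SW}, compactly supported probability measures correspond to the class $\PP$ of functions
\begin{equation}\label{pick}
f(z)=c+\int\frac{\sigma(dx)}{x-z},
\end{equation}
where $c$ is real and $\sigma$ is a finite positive measure with compact support. Write $f^{[j]}=f^{(j)}/j!$.

\begin{lemma}
A one-colour tree weight $a$ acts on these series by
$$
T_a(f)=\sum_\tau a(\tau)\prod_{v\in\tau}f^{[d(v)]},
$$
where $d(v)$ is the number of children of $v$. The term indexed by $\tau$ is $O(z^{1-|\tau|})$.
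\end{lemma}

\begin{proof}
Let $f_\tau=-\sum_n\beta^\tau(z_1^n)z^{1-n}$. Only $n\ge|\tau|$ contribute. There are $\binom{m-2+j}{j}$ ways to place $j\ge1$ ordered irreducible components into the gaps of a block of size $m$, and $(z^{1-m})^{[j]}=(-1)^j\binom{m-2+j}{j}z^{1-m-j}$. Hence $f_{[\tau_1\cdots\tau_j]}=f^{[j]}f_{\tau_1}\cdots f_{\tau_j}$, and we conclude by induction.
\end{proof}

From now on $(a_t)$ is a flow as in part 2 of Theorem \ref{ThmD}. Write $T_t=T_{a_t}=\sum_nT_{t,n}$ and $P=T_g=\sum_nP_n$, grouping trees by size. Then $T_{t,n}$ and $P_n$ are polynomials in $f^{[0]},\dots,f^{[n-1]}$. Each of their monomials has $n$ factors and $n-1$ derivatives in total. We have $T_t(\PP)\subseteq\PP$ for $t\ge0$, and
\begin{equation}\label{pde}
\partial_tT_t(f)=P(T_t(f)).
\end{equation}
The number $\alpha$ is real, because means are multiplied by $e^{\alpha t}$. We first show that these formal series converge.

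\begin{lemma}\label{lem:bounds}
There is a constant $C$ such that, for all $n$ and all complex $t$ with $|t|\le2$, the moduli of the coefficients of $T_{t,n}$ sum to at most $C^n$. The same holds for $P_n$.
\end{lemma}

\begin{proof}
Put $\theta=t$ if $\alpha=0$, and $\theta=e^{\alpha t}$ otherwise. By Lemma \ref{lem:flow}, $\dot a_t(\tau)-\alpha a_t(\tau)$ is a combination of products of at least two values of $a_t$, on trees of total size $|\tau|$. By induction, $a_t(\tau)$ is a polynomial in $\theta$. Its degree is less than $|\tau|$ if $\alpha=0$. If $\alpha\ne0$, it has degree at most $|\tau|$ and no constant term. This defines $T_{t,n}$ for complex $t$.

We use repeatedly a standard consequence of Chebyshev's growth estimate:
\begin{itemize}
\item[$(*)$] For a real interval $J$ there is $K$ such that the moduli of the coefficients of any polynomial $p$ of degree at most $m$ sum to at most $K^m\sup_J|p|$.
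\end{itemize}
Let $\mathcal X$ be the real Banach space of functions \eqref{pick} with $\sigma=\rho(x)dx$, where $\rho\in L^\infty[-1,1]$ has arbitrary sign. Its norm is $\max(|c|,\|\rho\|_\infty)$. The coefficient $Q_m(\theta,f)$ of $z^{1-m}$ in $T_t(f)$ is a continuous polynomial of degree at most $m$ in each argument. The closed sets
$$
\{(\theta,f):|Q_m(\theta,f)|\le N^m\text{ for all }m\},\qquad N=1,2,\dots,
$$
cover the open set where $t>0$ and $\operatorname{ess\,inf}\rho>0$. By Baire's theorem one of them contains a ball. Apply $(*)$ along the lines through its centre, then in the variable $\theta$, and then to $r\mapsto Q_m(\theta,rf)$. We obtain $C_1\ge1$ such that the coefficient of $z^{1-m}$ in $T_{t,n}(f)$ has modulus at most $C_1^m$ whenever $\|f\|\le1$ and $|t|\le2$. At $z_0=2C_1$ this gives
\begin{equation}\label{pointbound}
|T_{t,n}(f)(z_0)|\le z_0 .
\end{equation}

Let $\varphi$ map the complement of $[-1,1]$ in the Riemann sphere conformally onto the unit disc, with $\varphi(z_0)=0$ and $\varphi'(z_0)>0$. For real $w_i$ with $|w_i|\le2^{-i-1}$, the function $f=\sum_{i<n}w_i\varphi^i$ is bounded by $1$ and commutes with conjugation. By Cauchy's formula it lies in the unit ball of $\mathcal X$. So the polynomial $W(w)=T_{t,n}(f)(z_0)$, which is homogeneous of degree $n$, obeys \eqref{pointbound} on this real box. Applying $(*)$ to $r\mapsto W(\operatorname{Re}w+r\operatorname{Im}w)$ shows that $|W|\le z_0K^n$ on the complex polydisc $|w_i|\le2^{-i-2}$.

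By Cauchy's estimates, a monomial of $W$ whose indices sum to $n-1$ has a coefficient of modulus at most $z_0(8K)^n$. Now $f^{[j]}(z_0)$ equals $\varphi'(z_0)^jw_j$ plus a combination of the $w_i$ with $i<j$. So these coefficients are those of $T_{t,n}$, multiplied by $\varphi'(z_0)^{n-1}$. There are at most $2^n$ of them, which proves the first claim. Cauchy's estimate in $t$ gives the second.
\end{proof}

\begin{lemma}\label{lem:firstorder}
The series $P$ involves only $f$ and $f'$.
\end{lemma}

\begin{proof}
We add an infinitesimal atom to $\sigma$ and follow its evolution. Higher derivatives in $P$ would spread it over an unbounded set.

\smallskip
\emph{Step 1: convergence.} Put $L_j=\partial P/\partial f^{[j]}$. Suppose that $f$ is holomorphic on an open set, with $|f|\le\epsilon\le1/(4C)$ there. By Lemma \ref{lem:bounds} and Cauchy's estimates, $T_t(f)$ and $P(f)$ converge uniformly at distance more than $1$ from the complement of this set. There they are $O(\epsilon)$, and $L_j(f)=O((2C\epsilon)^j)$. The sums are holomorphic in $t$ and in any holomorphic parameter of $f$.

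Below, the complement always consists of a neighbourhood of a compact interval $I\subset(-\infty,-100]$, and possibly a disc centred in $[-4,4]$. The domains are thus symmetric neighbourhoods of infinity whose upper halves are connected. So identities of Laurent series, such as \eqref{pde}, hold throughout them. If a sum belongs to $\PP$, its measure $\sigma$ gives no mass to the domain, by Stieltjes inversion.

The derivative of $P$ at $f$ is the operator $y\mapsto\sum_jL_j(f)y^{[j]}$. Its transpose for integration along closed contours is
$$
\LL_f\phi=\sum_j(-1)^j\big(L_j(f)\phi\big)^{[j]}=\sum_iA_i(f)\phi^{[i]},\qquad A_i=\sum_{j\ge i}(-1)^jL_j^{[j-i]} .
$$
One unit further inside the domain we have $A_i(f)=O((2C\epsilon)^i)$. The part of $A_i$ of degree $n$ is a polynomial whose monomials all carry $n-i$ derivatives. In a given degree, if $j$ is the largest index with $L_j\ne0$, then $A_j=\pm L_j$. So it suffices to show that $A_i=0$ for $i\ge2$.

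\smallskip
\emph{Step 2: positivity.} Call $f\in\PP$ \emph{small} if it is holomorphic and bounded by $\epsilon_0$ at distance more than $2$ from an interval $I$ as above. Here $\epsilon_0$ is a sufficiently small constant depending on $C$. For small $f$, for $x\in[-4,4]$ and for $t\in[0,1]$, define on polynomials
$$
m_t^{f,x}(\phi)=-\frac{\partial}{\partial w}\Big|_{w=0}\ \frac1{2\pi\ii}\oint_{|z-x|=4}\phi(z)\,T_t\Big(f+\frac w{x-\cdot}\Big)(z)\,dz .
$$
For $w\ge0$ near $0$, the expression being differentiated, with its minus sign, is the integral of $\phi$ over $(x-4,x+4)$ against a positive measure. It vanishes at $w=0$. Hence $m_t^{f,x}(\phi)\ge0$ if $\phi\ge0$ on $\rr$. The functional is also bounded by a multiple of the supremum of $|\phi|$ on the circle. So it is a positive measure on $[x-4,x+4]$, and the formula extends to all $\phi$ holomorphic near the closed disc.

We have $m_0^{f,x}=\delta_x$, and the derivative of $m_t^{f,x}(\phi)$ at $t=0$ is $\LL_f\phi(x)$. So the numbers $A_i=A_i(f)(x)$ are real, and $\LL_f\phi(x)\ge0$ whenever $\phi=(z-x)^2p(z)^2$ with $p$ real. By Hamburger's theorem and Step 1, there is a compactly supported positive measure $\varrho$ with
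\begin{equation}\label{levy}
A_{i+2}(f)(x)=\int r^i\,\varrho(dr),\qquad i\ge0 .
\end{equation}
The function $(e^r-1-r)/r^2=\int_0^1(1-v)e^{vr}dv$ is convex, so it is at least $\frac12+\frac r6$. For real $\vartheta$ and $\phi_\vartheta(z)=e^{\vartheta z}$ we deduce
\begin{equation}\label{lower}
\LL_f\phi_\vartheta(x)\ge\Big(A_0+A_1\vartheta+\frac{A_2}2\vartheta^2+\frac{A_3}6\vartheta^3\Big)\phi_\vartheta(x).
\end{equation}

\smallskip
\emph{Step 3: the series $A_2$ vanishes.} Consider the rational functions $h\in\PP$ whose poles are negative. Their jets of any fixed order at $0$ form a convex cone that spans the real jet space. So this cone has interior points, and no non-zero polynomial vanishes on it.

Suppose that $A_2\ne0$. Choose such an $h$ for which the lowest-degree part of $A_2$ does not vanish at $0$. If $A_3\ne0$, require the same of $A_3$. Replace $h(z)$ by $h(z/M)$ with $M$ large. Then these parts vanish nowhere on $[-4,4]$, and the poles of $h$ lie in $(-\infty,-100]$.

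Take $f=\epsilon h$ and $f_t=T_t(f)=\epsilon e^{\alpha t}h+O(\epsilon^2)$. Fix $\epsilon>0$ so close to zero that all $f_t$, $t\in[0,1]$, are small and the lowest-degree parts dominate. On $[0,1]\times[-4,4]$, the function $A_2(f_t)(x)$ is then non-zero, so by \eqref{levy} it is at least some $2c>0$. The function $A_3(f_t)(x)$ has a constant sign or is zero.

Put $m_t=m_t^{f,0}$. Differentiate \eqref{pde} in $w$ and integrate by parts along $|z|=4$. This gives $\frac d{dt}m_t(\phi)=m_t(\LL_{f_t}\phi)$. Let $\vartheta$ have the sign of $A_3$. By \eqref{lower}, for a constant $K$ independent of $\vartheta$,
$$
\frac d{dt}m_t(\phi_\vartheta)\ge(c\vartheta^2-K|\vartheta|-K)\,m_t(\phi_\vartheta).
$$
Since $m_0=\delta_0$, we get $m_1(\phi_\vartheta)\ge\exp(c\vartheta^2-K|\vartheta|-K)$. But $m_1$ is a finite measure on $[-4,4]$, so $m_1(\phi_\vartheta)=O(e^{4|\vartheta|})$. This is a contradiction for large $|\vartheta|$.

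Thus $A_2=0$. The measure $\varrho$ in \eqref{levy} is then always zero. So $A_i(\epsilon h)(0)=0$ for all $i\ge2$, all rational $h\in\PP$ with poles in $(-\infty,-100]$, and all $\epsilon$ near $0^+$. Separating the powers of $\epsilon$ and using the remark on jets, we get $A_i=0$ for $i\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmD}, part 2]
By Lemma \ref{lem:firstorder} we have $P(f)=\sum_{n\ge0}\gamma_nf\cdot(f')^n$, with $\gamma_0=\alpha$ and $\gamma_1=\gamma$. Take $f=c-1/z$ with $c\in\rr$, and let $\sigma_t$ be the measure of $T_t(f)$ in \eqref{pick}. Then $\sigma_0=\delta_0$. From $P(f)=(c-1/z)\sum_n\gamma_nz^{-2n}$ we read off, for $n\ge1$,
$$
\int x^{2n}d\sigma_t=\gamma_nt+O(t^2),\qquad\int x^{2n-1}d\sigma_t=-c\gamma_nt+O(t^2).
$$
So $\gamma_n\ge0$ for $n\ge1$. For $n\ge2$ the Cauchy--Schwarz inequality gives $c^2\gamma_n^2\le\gamma_{n-1}\gamma_n$. Since $c$ is arbitrary, $\gamma_n=0$.

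Therefore $P(f)=\alpha f+\gamma ff'$. The flow $u_{e^{\alpha t},s(t)}$ satisfies the same equation \eqref{pde}. For the first $m$ Laurent coefficients this is a closed polynomial system of ordinary differential equations. By uniqueness the two flows agree on all laws in one variable, and \eqref{ums} gives \eqref{BNform}.
\end{proof}

\appendix

\section{Appendix}

\subsection{Partitions and nesting forests}

A partition of $[n]$ is \emph{non-crossing} if there are no $i<j<k<l$ with $i,k$ in one block and $j,l$ in another. It is \emph{irreducible} if $1$ and $n$ share a block. We write $\NC(n)$ and $\NC_{irr}(n)$ for the non-crossing and the irreducible non-crossing partitions. A block $B$ is \emph{nested} in $B'$ if $\min B'<\min B\le\max B<\max B'$. The parent of $B$ is the innermost block in which it is nested. This defines the forest $\tau(\pi)$, in which roots and siblings are ordered from left to right. It is a tree exactly when $\pi$ is irreducible.

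\begin{proof}[Proof of Lemma \ref{lem:subst}]
Expand the Boolean cumulants of the composite. We get a sum over pairs $(\rho,\pi)$, where $\rho$ is irreducible and $\pi$ arises by replacing each block of $\rho$ by an irreducible non-crossing partition of it. This is the relation $\pi\ll\rho$ of \cite{BN1}. For fixed $\pi$, such $\rho$ correspond to the partitions of $\tau(\pi)$ into connected subtrees; compare \cite[Proposition 2.13]{BN1}.

Indeed, merging a block with its parent keeps the partition non-crossing and contracts the corresponding edge. Conversely, let $B$ be a block of $\pi$ inside a block $C$ of $\rho$, with $\min C\notin B$. Then $B$ is nested in the block of $\pi$ that contains $\min C$ and $\max C$. So its parent lies in $[\min C,\max C]$. If the parent belonged to another block of $\rho$, that block would cross $C$. Thus the blocks of $\pi$ inside $C$ form a subtree, which is the nesting tree of $\pi|_C$. Summing over the colourings of $\rho$ gives \eqref{subst}.
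\end{proof}

\subsection{Half-shuffle products}\label{app:shuffle}

The double tensor Hopf algebra has a basis of sequences $w_1|\cdots|w_m$ of non-empty words. Its coproduct is multiplicative for the bar product, and on a word of length $n$ it is
$$
\Delta(w)=\sum_{S\subseteq[n]}w_S\otimes w_{J_1}|\cdots|w_{J_r},
$$
where $J_1,\dots,J_r$ are the maximal intervals of $[n]\setminus S$. The half-shuffle $\prec$ is dual to the terms in which the very first letter goes to the left factor. The half-shuffle $\succ$ is dual to the remaining terms \cite{EP1}.

\begin{proof}[Proof of Proposition \ref{prop:shuffle}]
Choosing $S$, together with non-crossing partitions of $S$ and of each $J_l$, amounts to choosing a non-crossing partition of $[n]$ and a set of its blocks that is closed under taking parents. Hence, for non-empty forests, $\beta^F\prec\beta^G=\sum_EN_E\,\beta^E$. Here $N_E$ counts the sets of vertices of $E$ that are closed under parents, contain the leftmost root, induce $F$ and have complement $G$. The same holds for $\succ$, with sets that avoid the leftmost root. Since $\beta_i=\beta^{\bullet_i}$, this proves the first claim.

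As special cases, for a tree $\tau$ and a non-empty forest $G$,
$$
\beta^G\succ\beta^\tau=\beta^{\tau G},\qquad \beta_i\prec\beta^G=\sum_{G=G_1G_2}\beta^{[G_1]_iG_2},
$$
where $G_1$ or $G_2$ may be empty. The first identity expresses $\beta^F$ through smaller forests when $F$ has several trees. The second then does the same for $F=[G]_i$. The converse follows by induction on $|F|$.
\end{proof}

\end{document}
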